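# THE MINIMUM NUMBER OF PERFECT MATCHINGS IN LARGE, HIGHLY CONNECTED MATCHING COVERED GRAPHS

Claude

*Autonomous unpublished manuscript*

Let $k$ be sufficiently large, and let $n$ be even and sufficiently large in terms of $k$. It is proved that a simple $k$-connected graph on $n$ vertices, each of whose edges lies in a perfect matching, has at least $(k^2-3k+3)\,(k-2)!\,(\frac12 n-k+1)$ perfect matchings. The graphs attaining this number are determined. They are bicritical, so in the same range the number is also the exact minimum for $k$-connected bicritical graphs, which are the graphs excluded from Lovász's bound $k!$. The coefficient of $n$ is about $\frac12 k!$, whereas the dimension of the matching polytope gives about $\frac12 k$.

*Key words:* Perfect Matching, Connectivity, Bicritical Graph, Matching Covered Graph, Extremal Graph Theory.

## 1. Introduction

All graphs in this paper are finite and simple; when parallel edges are permitted we speak of a *multigraph*. The number of perfect matchings of $G$ is denoted by $\Phi(G)$. An edge is *allowed* if it lies in a perfect matching, and a connected graph with at least one edge is *matching covered* if all its edges are allowed. A graph is *bicritical* if deleting any two vertices leaves a graph with a perfect matching. A *brick* is a 3-connected bicritical graph.

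Cunningham and Marsh [3, Section 9] used their primal matching algorithm to derive two lower bounds for a $k$-connected graph having a perfect matching. The first, due to Zaks [18], is $\Phi(G)\ge k(k-2)(k-4)\cdots$. The second, due to Lovász [12], is $\Phi(G)\ge k!$, provided that $G$ is not bicritical. The second bound cannot be improved by taking the order $n$ into account, since Zaks constructed $k$-connected graphs of every even order $n\ge 2k$ with exactly $k!$ perfect matchings. We ask how far the bound can be improved in the remaining, bicritical, case.

We answer this for all sufficiently large $k$ and all even $n$ sufficiently large in terms of $k$. In that range the minimum number of perfect matchings of a $k$-connected bicritical graph of order $n$ is exactly

$$(1)\qquad f(k,n)=(k^2-3k+3)\,(k-2)!\,\left(\tfrac12 n-k+1\right).$$

The minimum is the same over the larger class of $k$-connected matching covered graphs, and we find all graphs attaining it. Some restriction on each of $k$ and $n$ is necessary (Section 9).

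Bounds that do not involve $n$ were refined by Mader [16] and Bollobás [1]; see also [9]. The best bounds known to us that grow with $n$ come from the work of Edmonds, Lovász and Pulleyblank [7] on the dimension of the perfect matching polytope. A brick with $m$ edges has at least $m-n+1$ perfect matchings, so a $k$-connected brick has at least $(\frac12k-1)n+1$. Došlić [4] added a term depending on the extendability. Formula (1) raises the coefficient of $n$ by a factor of about $(k-1)!$. For small connectivity, Lu and Pan [15] constructed bricks with only $\lceil 5n/8\rceil$ perfect matchings. Feng and Zhou [8], settling a conjecture of [2], found the exact minimum for large braces, which are the bipartite counterparts of bricks.

As in [12] and [3], the factorial comes from shrinking odd sets and applying a theorem of M. Hall. The main new step shows that a graph with fewer than $k!\,n$ perfect matchings has no room for two independent applications of that theorem. This confines the factorial to a small core, outside which we can count exactly.

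Sections 2 and 3 collect the tools. Section 4 describes the extremal graphs, and Section 5 proves a sharp inequality for vertex sets having a unique perfect matching. The core is constructed in Section 6, under a hypothesis which is removed in Section 7. The lower bound is proved in Section 8.

## 2. Preliminaries: Matchings and connectivity

For $X\subseteq V(G)$, the *neighbours* of $X$ are the vertices outside $X$ adjacent to a vertex of $X$; they form the set $N(X)$. A graph is *hypomatchable* if deleting any one vertex leaves a graph with a perfect matching. The *deficiency* $\operatorname{def}(G)$ is the number of vertices missed by a maximum matching. Let $D(G)$ be the set of vertices missed by at least one maximum matching, and let $A(G)=N(D(G))$. Besides the marriage theorem, we use the following results.

**(2) Theorem** (M. Hall [10]). *If a non-empty bipartite graph has a perfect matching, and every vertex on one side has at least $d$ neighbours, then it has at least $d!$ perfect matchings.*

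**(3) Theorem** (Gallai and Edmonds; see [14]). *The components of $G[D(G)]$ are hypomatchable, and there are $|A(G)|+\operatorname{def}(G)$ of them. Every maximum matching pairs off all but one vertex inside each of these components, and matches the vertices of $A(G)$ into distinct components.*

**(4) Theorem** ([3], Theorem (51) and the proof of Theorem (52)). *If $G$ has a perfect matching and is not bicritical, there is a set $I$ with $|I|\ge2$ such that $G-I$ has exactly $|I|$ components, all hypomatchable.*

**(5) Theorem** (Kotzig [11]). *If a non-empty graph has exactly one perfect matching, then this matching contains a bridge.*

An edge of a $j$-connected graph is *$j$-critical* if its deletion destroys $j$-connectivity.

**(6) Theorem** (Mader [16]). *In a $j$-connected graph, every cycle of $j$-critical edges contains a vertex of degree $j$.*

Thus, in an edge-minimal $j$-connected graph, the vertices of degree greater than $j$ induce a forest. This gives the first half of the next statement. The second half follows by omitting the ears of length one from an odd ear decomposition [14, Chapter 5].

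(7) A $j$-connected graph on $p$ vertices has a $j$-connected spanning subgraph with at most $jp$ edges. A hypomatchable graph on $p$ vertices has a hypomatchable spanning subgraph with at most $\frac32p$ edges.

## 3. Preliminaries: Three counting tools

The first tool is a local form of the dimension bound of [7].

**(8) Proposition.** *Let $G$ be a multigraph having a perfect matching, and let $a(v)$ be the number of allowed edges at $v$. Then*
$$\Phi(G)\ge 1+\tfrac12\sum_v\max(0,\,a(v)-3).$$

**Proof.** We use induction on the order $n$. We may delete the edges which are not allowed. Since $\Phi$ is multiplicative over components, we may then assume that $G$ is connected. The case $n=2$ is clear, so let $n\ge4$. Every vertex now has two distinct neighbours.

Suppose that $v$ has degree two, with neighbours $w,w'$. These are not adjacent, for an edge $ww'$ would not be allowed. Shrinking $\{v,w,w'\}$ to one vertex preserves $\Phi$ and leaves every edge allowed. The new vertex has degree $a(w)+a(w')-2$, so the right-hand side does not decrease, and induction applies.

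We may therefore assume that all degrees are at least three. We must show that $\Phi(G)\ge1+m-\frac32n$, where $m=|E(G)|$. Consider the space of edge weightings $c$ under which all perfect matchings have equal weight. For each such $c$, Edmonds' dual problem [5] has an optimal solution supported on the vertices and on fewer than $\frac12n$ odd sets [3, (9) and (42)]. Every edge lies in an optimal matching. By complementary slackness, $c$ is therefore a linear combination of the corresponding constraint rows, of which there are at most $\frac32n$.

The space is thus covered by finitely many subspaces of dimension at most $\frac32n$, and so has dimension at most $\frac32n$. Hence the affine hull of the perfect matchings has dimension at least $m-\frac32n$. ∎

We shall often delete edges one at a time, counting at each step the matchings of the current graph which contain the edge about to be deleted. No matching is counted twice. The second tool keeps edges allowed during this process.

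**(9) Proposition.** *A matching covered multigraph $G$ on $n\ge4$ vertices has a set $W$ of at most $5(n-2)$ edges such that, in every spanning subgraph containing $W$, all edges are allowed.*

**Proof.** Suppose first that $G$ is bipartite. Choose a perfect matching $M$, direct the other edges from one side to the other, and contract $M$. Alternating cycles become directed cycles, so the resulting digraph is strongly connected. Let $W$ consist of $M$, a spanning in-tree, and a spanning out-tree with the same root. Any subgraph containing $W$ again yields a strongly connected digraph, so all its edges are allowed.

If $G$ is a brick, let $W$ be the edge-set of an edge-minimal spanning brick. Norine and Thomas [17] proved that $|W|\le\frac52n-7$ when $n\ge10$. For $n\le8$ we have $|W|\le\binom n2\le5(n-2)$. Every spanning subgraph containing $W$ is bicritical.

Otherwise $G$ has a non-trivial tight cut [7, 13]. This is a partition of $V(G)$ into two sets of at least three vertices, between which each perfect matching has exactly one edge. Shrinking either set gives matching covered multigraphs $G_1,G_2$, whose orders have sum $n+2$. Obtain $W_1,W_2$ by induction, and put $W=W_1\cup W_2$. If $F$ contains $W$, all edges are allowed in each of the two multigraphs obtained by shrinking $F$. Perfect matchings of these which use the same edge of the cut combine to a perfect matching of $F$. So all edges of $F$ are allowed. ∎

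A *cluster* is a family $\mathcal A$ of at least two disjoint vertex sets, each inducing a hypomatchable subgraph, no two of which are joined by an edge. We write $N(\mathcal A)$ for $N(\bigcup\mathcal A)$, and call $|N(\mathcal A)|-|\mathcal A|$ the *surplus*. In a $j$-connected graph every member of a cluster has at least $j$ neighbours. In a graph with a perfect matching the surplus is non-negative.

**(10) Proposition.** *Let $\mathcal A$ be a cluster of $G$ with surplus at most $\sigma$, each of whose members has at least $d$ neighbours. Let $M$ be a perfect matching. Let $\mathcal A_0$ consist of all but at most two of the members having exactly one leaving edge in $M$. Let $S$ be the set of vertices covered by those edges of $M$ which meet $\bigcup\mathcal A_0$. Then $\Phi(G[S])\ge r!$ for every positive integer $r\le d-\frac32\sigma-2$.*

**Proof.** Each member has an odd number of leaving edges in $M$, and all these edges have distinct ends in $N(\mathcal A)$. So at most $\frac12\sigma$ members have more than one. The set $P=S\cap N(\mathcal A)$ has $|\mathcal A_0|$ elements, and therefore omits at most $\frac32\sigma+2$ vertices of $N(\mathcal A)$. Hence every member of $\mathcal A$ has at least $r$ neighbours in $P$; in particular $P\ne\emptyset$.

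Apply (2) to the bipartite graph of adjacencies between $\mathcal A_0$ and $P$. Each of its perfect matchings lifts to $G[S]$, because the members are hypomatchable. ∎

## 4. The extremal graphs

Put $\lambda=k^2-3k+3$. For $B\subseteq V(G)$, a *completion* of $B$ is a matching which covers $B$ and exactly two other vertices, and each of whose edges meets $B$. The two other vertices are its *ends*. Let $Z(B)$ be the number of completions of $B$.

If $ab$ is an edge, and $P,P'$ are the sets of neighbours of $a,b$ outside $\{a,b\}$, then

$$(11)\qquad Z(\{a,b\})=|P||P'|-|P\cap P'|=(|P|-1)(|P'|-1)+|P\cup P'|-1.$$

Call $ab$ *standard* if $|P|=|P'|=k-1$ and $|P\cup P'|=k$. When $|P|,|P'|\ge k-1\ge 2$ and $|P\cup P'|\ge k$, the number (11) is at least $\lambda$, with equality exactly for standard edges.

For $k\ge3$ and even $n\ge4k-2$, let $\mathcal G(k,n)$ be the class of graphs built as follows. Take a complete bipartite graph with sides $H$ and $C$, where $|H|=k$ and $|C|=k-2$. Add $t=\frac12n-k+1$ disjoint edges $a_ib_i$ on new vertices; we call these the *pairs*. For each $i$, choose distinct $p_i,q_i\in H$. Join $a_i$ to $H\setminus\{p_i\}$ and $b_i$ to $H\setminus\{q_i\}$.

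**(12) Theorem.** *For $k\ge3$ and even $n\ge4k-2$, every graph in $\mathcal G(k,n)$ is $k$-connected and bicritical, and has exactly $f(k,n)$ perfect matchings.*

**Proof.** Delete fewer than $k$ vertices. Since $t\ge k$, some pair is intact, and it connects all remaining vertices of $H$. There is at least one such vertex, and the remaining vertices of $C$ are adjacent to it. A remaining $a_i$ has a remaining neighbour in $H$ unless the deleted set is $H\setminus\{p_i\}$, in which case the path $a_ib_ip_i$ survives. The same argument applies to $b_i$. So the graph is $k$-connected.

Now delete two vertices, $s$ of them in $C$. Mark the remaining vertices of $C$, and each remaining vertex whose partner in a pair was deleted. The remaining vertices of $H$ outnumber the marked vertices by $2s$, or by $2$ if a whole pair was deleted. Mark both ends of enough intact pairs to make the numbers equal.

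Each marked vertex is adjacent to all but at most one vertex of $H$. Together the marked vertices are adjacent to all of $H$, since they include a vertex of $C$ or a whole pair. The marriage theorem matches them onto the rest of $H$, and the unmarked pairs complete the matching. So the graph is bicritical.

A perfect matching matches $C$ into $H$. The other two vertices of $H$ must, by parity, be matched to the same pair. There are $t$ choices of the pair, $\lambda$ completions of it by (11), and then $(k-2)!$ ways to match $C$. ∎

## 5. Sets having a unique perfect matching

We next show that, among sets with a unique perfect matching, disjoint standard edges have the fewest completions. In bipartite graphs, counts of this kind reduce to counting paths in an acyclic digraph, as in [8, Lemma 3.1]. Here (5) takes the place of a topological order.

**(13) Theorem.** *Let $k\ge5$ and $B\subseteq V(G)$. Suppose that $G[B]$ has a unique perfect matching $M$, and that every non-empty subset of $B$ has at least $k$ neighbours in $G$. Then*
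$$Z(B)\ge\lambda|M|+|E(G[B])\setminus M|.$$

**Proof.** There is no $M$-alternating cycle in $G[B]$. Taking symmetric differences with $M$ therefore identifies the completions of $B$ with the alternating paths having two distinct ends outside $B$ and a non-empty interior in $B$.

An *exit* from $a\in B$ is an alternating path which starts at $a$ with an edge not in $M$, and whose last vertex is its only vertex outside $B$. It cannot contain the partner of $a$ in $M$. We first prove:

(14) The exits from any $a\in B$ reach at least $k-1$ different vertices outside $B$.

Let $ab\in M$, and apply (3) to $G[B]-b$, obtaining sets $D$ and $A$. The matching $M\setminus\{ab\}$ misses only $a$, so each vertex of $D$ is reached from $a$ by an even alternating path in $G[B]-b$. It suffices to show that $D$ has at least $k-1$ neighbours outside $B$. This is clear if $A=\emptyset$, since $b$ is then the only possible neighbour of $D$ in $B$.

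Otherwise $M$ matches $A$ onto the components of $G[D]$ not containing $a$. By (2) and the uniqueness of $M$, one of these components has only one neighbour in $A$. None of its vertices $w$ is adjacent to $b$, for $bw$ would lie in a second perfect matching of $G[B]$. This component therefore has at least $k-1$ neighbours outside $B$, which proves (14).

We now use induction on $|B|$, the empty case being trivial. By (5), choose a bridge $xy\in M$ of $G[B]$. The set $B'=B\setminus\{x,y\}$ satisfies the hypotheses. Let $p,p'$ be the numbers of neighbours of $x,y$ in $B'$. We must show that
$$Z(B)-Z(B')\ge\lambda+p+p'.$$

Let $T$ be the number of paths counted by $Z(B)$ which use $xy$. Because $xy$ is a bridge, these correspond to the choices of an exit from $x$ and an exit from $y$ with different last vertices. The other paths counted by $Z(B)$ are also counted by $Z(B')$.

No path counted by $Z(B')$ joins $x$ to $y$. Those ending at $x$ or at $y$ are precisely the exits from $x$ or $y$ having more than one edge; let their numbers be $s$ and $s'$. Thus

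$$(15)\qquad Z(B)-Z(B')=T-s-s'.$$

If $p=p'=0$, then $s=s'=0$, and $T\ge\lambda$ by (11). Suppose that $p+p'\ge1$.

Let $w\in B'$ be adjacent to $x$, and apply (14), within $B'$, to the partner of $w$. None of the resulting exits ends at $y$, because $xy$ is a bridge. So at least $k-2$ of them end outside $B$, and prefixing $x,w$ turns these into exits from $x$. Hence $s\ge(k-2)p$, and likewise $s'\ge(k-2)p'$.

The total numbers $\alpha,\beta$ of exits from $x,y$ satisfy $\alpha\ge k-1-p+s$ and $\beta\ge k-1-p'+s'$. By (14), select $k-1$ exits from $x$ with distinct last vertices, and do the same for $y$. Every exit from $x$ can be combined with at least $k-2$ selected exits from $y$. Every unselected exit from $y$ can be combined with at least $k-2$ selected exits from $x$. Therefore
$$T\ge(k-2)(\alpha+\beta-k+1)\ge(k-2)(k-1+s+s'-p-p').$$
Since $(k-2)(k-1)=\lambda-1$, we obtain
$$T-s-s'\ge\lambda-1+(k-2)(k-4)(p+p')\ge\lambda+p+p'.$$
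With (15), this finishes the induction. ∎

## 6. The core of a graph with few perfect matchings

In Sections 6 to 8, $k$ exceeds a suitable absolute constant, and $n$ is sufficiently large in terms of $k$. Throughout this section we assume the following.

(16) $G$ is a $(k-1)$-connected matching covered graph on $n$ vertices, $\Phi(G)<k!\,n$, and some edge $uv$ lies in at most $L$ perfect matchings, where $L\le n/k!$.

The graph $G-\{u,v\}$ has a perfect matching and minimum degree at least $k-3$. If it were bicritical, (8) would give it more than $L$ perfect matchings. So (4) applies to it, and the resulting components form a cluster of $G$ with surplus at most $2$. Let $\mathcal C$ be a minimal subfamily of these components which is a cluster of surplus at most $2$.

Each member of $\mathcal C$ has at least $k-1$ neighbours. Together with minimality, this shows that every non-empty proper subfamily $\mathcal A$ satisfies $|N(\mathcal A)|\ge|\mathcal A|+3$. Omitting one member shows that the surplus of $\mathcal C$ is exactly $2$. Put
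$$C=\bigcup\mathcal C,\qquad H=N(\mathcal C),\qquad B=V(G)\setminus(C\cup H).$$
We call $C\cup H$ the *core*, and the vertices of $H$ *hubs*. The *pieces* are $B$ and the members of $\mathcal C$. All neighbours of a piece are hubs. Since $|C|\equiv|\mathcal C|\equiv|H|\pmod2$, the number $|B|$ is even.

Let $J$ be the bipartite graph of adjacencies between $\mathcal C$ and $H$. After any member and any three hubs are deleted from $J$, the marriage condition holds. Hence:

(17) For all distinct hubs $z,z'$, the graph $J-\{z,z'\}$ has a perfect matching, and all its edges are allowed.

Let $\mu(z,z')=\Phi(G[C\cup H]-\{z,z'\})$. Each perfect matching of $J-\{z,z'\}$ lifts to one counted by $\mu(z,z')$. A completion of $B$ with ends $z,z'$ extends to exactly $\mu(z,z')$ perfect matchings of $G$.

In a perfect matching of $G-\{u,v\}$, exactly one edge leaves each member of $\mathcal C$. Such a matching therefore contains one counted by $\mu(z_0,z_0')$, for some hubs $z_0,z_0'$, and this part may be replaced by any other. Thus

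$$(18)\qquad \mu(z_0,z_0')\le L.$$

Applying (8) to $J-\{z_0,z_0'\}$ gives $\sum_{O\in\mathcal C}(|N(O)|-5)\le2L$. So $J$ has at most $4L$ edges.

Call a spanning subgraph $F$ of $G$ *admissible* if all its edges are allowed in $F$, and each member of $\mathcal C$ induces a hypomatchable subgraph of $F$ and has the same neighbours in $F$ as in $G$. By (17), every completion of $B$ in an admissible $F$ extends to a perfect matching of $F$. Combining (9), (7) and one edge for each edge of $J$, we obtain:

(19) A connected admissible graph $F$ has a set of at most $7n$ edges such that every spanning subgraph of $F$ containing this set is admissible. If $F$ is $j$-connected, adding at most $jn$ edges to the set makes all these subgraphs $j$-connected too.

The next proposition is the main step.

**(20) Proposition.** *Let $F$ be admissible and $j$-connected, where $j\ge k^{2/3}$. Let $R$ be a piece, and let $X\subseteq R$ with $|X|\le5$. If $F[R\setminus X]$ has no perfect matching, then at least $0.6j$ hubs are adjacent in $F$ to $D(F[R\setminus X])$.*

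**Proof.** Suppose not. Apply (3) to $F[R\setminus X]$, obtaining sets $D$ and $A$. Let $\mathcal A$ be the family of vertex sets of the components of $F[D]$. Then $|\mathcal A|\ge|A|+1$, and the neighbours of $\mathcal A$ consist of vertices of $A\cup X$ and fewer than $0.6j$ hubs.

Each member of $\mathcal A$ has at least $j$ neighbours, because they separate it from a member of $\mathcal C$ other than $R$. So $A\neq\emptyset$, and $\mathcal A$ is a cluster of $F$ with surplus at most $0.6j+4$. Its surplus is non-negative, so $|\mathcal A|\le\frac12n$.

Form a set $W$ from the first set in (19), from the sparse hypomatchable spanning subgraphs of the members of $\mathcal A$ given by (7), and from edges joining each member of $\mathcal A$ to $j-20$ distinct neighbours. Then
$$|W|\le7n+\tfrac32n+\tfrac12(j-20)n\le\tfrac12jn-n.$$
So $F$ has at least $n$ edges outside $W$. Delete them one at a time. It suffices to show that each such edge $e$ lies in at least $k!$ perfect matchings of the graph $F'$ from which it is deleted, for then $\Phi(G)\ge k!\,n$, contrary to (16).

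Since $F'$ is admissible, it has a perfect matching $M$ containing $e$. Both $\mathcal C$ and $\mathcal A$ are clusters of $F'$, and their surpluses have not increased. In each of them at most one member meets $e$.

Apply (10) to $\mathcal C$, excluding any member which meets $e$, and excluding $R$ if it is a member. This gives a set $S_1$ with $\Phi(F'[S_1])\ge(k-6)!$. Apply (10) to $\mathcal A$, excluding any member which meets $e$. This gives a set $S_2$ with
$$\Phi(F'[S_2])\ge(\lfloor0.1j\rfloor-28)!\ge k^6.$$

Both sets are covered exactly by edges of $M\setminus\{e\}$. Those covering $S_2$ all meet $R$, and those covering $S_1$ all meet other pieces. No edge meets two pieces, so $S_1\cap S_2=\emptyset$. We may therefore alter $M$ on the two sets independently, obtaining at least $(k-6)!\,k^6\ge k!$ perfect matchings containing $e$. ∎

We draw two consequences, (21) and (23). The first is that the core is small.

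**(21) Proposition.** *For all distinct hubs $z,z'$, every edge of $G[C\cup H]-\{z,z'\}$ which meets $C$ is allowed in that graph. Moreover $|C\cup H|\le L$.*

**Proof.** An edge from a member to a hub is allowed, by (17) and hypomatchability. Let $xy$ be an edge inside a member $O$. Removing the edge at $y$ from a perfect matching of $G[O]-x$ shows that $G[O]-\{x,y\}$ has deficiency one. By (20), it has a maximum matching whose missed vertex is adjacent to a hub other than $z,z'$. Now (17) shows that $xy$ is allowed.

Each vertex of $C$ thus meets at least $k-3$ allowed edges. By (8) and (18), $(k-6)|C|\le2L$. Finally, $|H|=|\mathcal C|+2\le2|C|$. ∎

**(22) Proposition.** *Let $F$ be admissible and connected. Then $\operatorname{def}(F[B])$ is $0$ or $2$. For every edge $xy$ of $F[B]$, the graph $F[B]-\{x,y\}$ either has a perfect matching, or has deficiency two and a maximum matching which misses a neighbour of $x$ or $y$.*

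**Proof.** A perfect matching of $F$ matches at least $|H|-2$ hubs into $C$, and hence at most two into $B$. As $|B|$ is even, the first assertion follows.

We claim that one end of $xy$, say $x$, satisfies $\operatorname{def}(F[B]-x)=1$. This is clear if $F[B]$ has a perfect matching. Otherwise put $D=D(F[B])$ and $A=A(F[B])$. The members of $\mathcal C$ and the components of $F[D]$ are $|H\cup A|$ odd components of $F-(H\cup A)$. So each allowed edge meeting $H\cup A$ has its other end in $C\cup D$. Since $F$ is connected and all its edges are allowed, $B=A\cup D$ and $A$ contains no edge. Thus $xy$ has an end in $D$, as claimed.

Take a matching of $F[B]-x$ which misses one vertex, and remove its edge at $y$, if there is one. This proves the second assertion. ∎

**(23) Proposition.** *Let $F$ be admissible and $j$-connected, where $j\ge k^{2/3}$. Let $Y$ be a matching of at most two edges in $F[B]$, covering the set $X$. If $\operatorname{def}(F[B\setminus X])\le2$, then $Y$ lies in at least $j^2/6$ completions of $B$ in $F$.*

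**Proof.** Let $U$ be the set of $y\in B\setminus X$ with $\operatorname{def}(F[B\setminus X]-y)=1$. If $F[B\setminus X]$ has a perfect matching, then $U=B\setminus X$. This set is non-empty by (21), so connectivity makes it adjacent to at least $j-4$ hubs. Otherwise $U=D(F[B\setminus X])$, and (20) applies. In both cases at least $0.6j$ hubs $z$ have a neighbour $y\in U$.

For each of them, apply (20) to $X\cup\{y\}$. We find at least $0.6j-1$ hubs $z'\neq z$ having a neighbour $y'$ such that $F[B\setminus X]-\{y,y'\}$ has a perfect matching. Adding $Y$, $yz$ and $y'z'$ gives a completion with ends $z,z'$. At least $\frac12(0.6j)(0.6j-1)\ge j^2/6$ unordered pairs of ends arise. ∎

## 7. An edge lying in few perfect matchings

We now show that, for $k$-connected graphs, the last hypothesis of (16) follows from the others with $L=n/k!$.

**(24) Proposition.** *If $G$ is a $k$-connected matching covered graph on $n$ vertices and $\Phi(G)<k!\,n$, then some edge lies in at most $n/k!$ perfect matchings.*

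**Proof.** Suppose not. Summing over the edges at a vertex shows that every degree is at most $(k!)^2$. In this proof the constants implied by $O(\cdot)$ depend on $k$.

Choose $W$ as in (9). As long as every edge of the current graph lies in more than $\sqrt n$ of its perfect matchings, we delete an edge which is not in $W$, shares no end with an edge already deleted, and is not $(k-1)$-critical. There can be at most $k!\sqrt n$ such steps.

A suitable edge is always available. The first two conditions exclude at most $5n+O(\sqrt n)$ of the original edges, of which there are at least $\frac12kn$. The remaining edges have both ends of degree at least $k$, so by (6) the $(k-1)$-critical ones among them form a forest.

We arrive at a graph $G'$ satisfying (16) with $L=\sqrt n$, and apply Section 6 to it. Put $j=\lceil k^{2/3}\rceil$. By (19), there is a set $W'$ of at most $(j+7)n$ edges such that every spanning subgraph of $G'$ containing $W'$ is admissible and $j$-connected.

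Put $\rho=2\cdot k!$. Call a vertex *remote* if its distance in $G'$ from the core exceeds $\rho$. By (21) and the degree bound, only $O(\sqrt n)$ edges have an end which is not remote. So at least $n$ edges outside $W'$ have two remote ends. Delete them one at a time. As before, it suffices to show that each such edge $xy$ lies in at least $k!$ perfect matchings of the graph $F$ from which it is deleted.

Let $F_0=F[B]-\{x,y\}$. Let $U$ be the set of vertices $w$ of $F_0$ which are adjacent to no hub and satisfy $\operatorname{def}(F_0-w)=1$. We claim that $|U|\ge k!$. If $F_0$ has a perfect matching, then $U$ contains all its remote vertices, and the claim holds.

Otherwise, by (22), $F_0$ has deficiency two and a maximum matching $M_0$ missing a neighbour $w_0$ of $x$ or $y$. The distance from $w_0$ to $H$ is at least $\rho$. By (23), $F_0$ also has a maximum matching $M_1$ whose two missed vertices are adjacent to hubs. Since both matchings are maximum, $M_0\mathbin{\triangle}M_1$ contains an even path from $w_0$ to one of those two vertices. Its length is at least $\rho-1$. The vertices in positions $0,2,\dots,\rho-2$ on this path lie in $D(F_0)$ and are adjacent to no hub. This proves the claim.

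Let $w\in U$, and let $ww'$ be any edge of $F-\{x,y\}$. Then $w'\in B$ and $\operatorname{def}(F_0-\{w,w'\})\le2$. By (23), some completion of $B$, and hence some perfect matching of $F$, contains both $xy$ and $ww'$. Thus every vertex of $U$ meets at least $j-2$ allowed edges of $F-\{x,y\}$. Now (8) gives $\Phi(F-\{x,y\})\ge\frac12(j-5)|U|\ge k!$. ∎

## 8. The lower bound

**(25) Theorem.** *There is a constant $k_0$ such that, for every $k\ge k_0$, there is an $n_0(k)$ with the following property. If $G$ is a simple $k$-connected matching covered graph on $n\ge n_0(k)$ vertices, then*
$$\Phi(G)\ge(k^2-3k+3)\,(k-2)!\,\left(\tfrac12n-k+1\right),$$
*with equality if and only if $G\in\mathcal G(k,n)$.*

By (12), the same number is then the minimum for $k$-connected bicritical graphs, for these $k$ and all even $n\ge n_0(k)$.

**Proof.** Assume that $\Phi(G)\le f(k,n)$. In view of (12), it suffices to show that $G\in\mathcal G(k,n)$.

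By (24), assumption (16) holds with $L=n/k!$, and we use the notation of Section 6. Each member of $\mathcal C$ now has at least $k$ neighbours. So (17) and (2) give $\mu(z,z')\ge(k-2)!$ for all distinct hubs $z,z'$. Consequently

$$(26)\qquad Z(B)<\tfrac12k^2n.$$

Call a vertex of $B$ *rich* if it is adjacent to at least $0.95k$ hubs. We establish three claims.

(27) At most $0.04n$ vertices of $B$ are not rich.

Otherwise $G[B]$ has at least $\frac12(0.04n)(0.05k)=kn/1000$ edges. Put $j=\lceil k^{2/3}\rceil$. By (19), we can delete at least $kn/2000$ of these edges, one at a time, keeping the graph admissible and $j$-connected. By (22) and (23), each deletion destroys at least $j^2/6$ completions of $B$. Hence $Z(B)\ge k^{7/3}n/12000$, contrary to (26). This proves (27).

By (21), it follows that there are at least $0.95n$ rich vertices.

(28) $G[B]$ has a perfect matching.

Otherwise its deficiency is two. Every rich vertex lies in $D(G[B])$, since its edges to $H$ are allowed. The sets of vertices missed by maximum matchings are the bases of a matroid, the dual of the matching matroid of Edmonds and Fulkerson [6]. Here that matroid has rank two. So $D(G[B])$ splits into parallel classes, and for distinct $y,y'\in D(G[B])$ the graph $G[B]-\{y,y'\}$ has a perfect matching exactly when $y,y'$ lie in different classes.

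Suppose that no class contains as many as $0.9n$ rich vertices. Then at least $\frac12(0.95n)(0.05n)$ pairs of rich vertices lie in different classes. Each pair yields a completion of $B$, contrary to (26).

So some class contains at least $0.9n$ rich vertices. Let $y$ be one of them, and let $z$ be a hub adjacent to $y$. By (20), with $j=k$ and $X=\{y\}$, at least $0.6k-1$ completions contain $yz$. In each of them, $y$ is the only vertex of its class which is matched to a hub, so none is counted twice. Thus
$$Z(B)\ge(0.9n)(0.95k)(0.6k-1)>\tfrac12k^2n.$$
This contradiction proves (28).

(29) The perfect matching of $G[B]$ is unique.

By (27) and (21), any perfect matching $M$ of $G[B]$ has at least $0.45n$ edges with two rich ends. Each such edge can be replaced by two edges to distinct hubs in at least $0.95k(0.95k-1)\ge0.9k^2$ ways. The resulting completion determines both $M$ and the replaced edge. Two choices of $M$ would give $Z(B)\ge0.81k^2n$, contrary to (26). This proves (29).

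We can now count exactly. For the vertex set $Q$ of a component of $G[B]$, let $\omega(Q)$ be the sum of $\mu(z,z')$ over all completions of $Q$, where $z,z'$ denote the ends. These completions, and the edges inside $H$, give disjoint sets of perfect matchings of $G$. So

$$(30)\qquad \Phi(G)\ge\sum_Q\omega(Q)+(k-2)!\,|E(G[H])|.$$

Put $\theta=\lambda\,(k-2)!$, and note that $\theta+1<k!$. Every non-empty subset of $B$ has at least $k$ neighbours, since they separate it from $C$. Thus (13) applies to each $Q$. If $|Q|=2$, it gives $\omega(Q)\ge\theta$. If $|Q|\ge4$, then $G[Q]$, being connected, has at least $\frac12|Q|-1\ge\frac14|Q|$ edges outside its perfect matching. In that case $\omega(Q)\ge\frac12(\theta+1)|Q|$.

If the last inequality held for every $Q$, then (30) and (21) would give
$$\Phi(G)\ge\tfrac12(\theta+1)\left(1-\frac1{k!}\right)n>\tfrac12\theta n>f(k,n).$$
So some $Q$ with two vertices has $\omega(Q)=\theta$. Its edge is standard, and $H^*=N(Q)$ has $k$ elements. Any two distinct $z,z'\in H^*$ are the ends of a completion of $Q$, and therefore satisfy $\mu(z,z')=(k-2)!$.

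Let $O\in\mathcal C$. For a hub $h$, put $\nu(h)=\Phi(G[O\cup\{h\}])$; this is positive exactly when $h\in N(O)$. For distinct $z,z'\in H^*$, statements (17) and (2) give
$$(k-2)!=\mu(z,z')\ge(k-3)!\sum_{h\in N(O)\setminus\{z,z'\}}\nu(h).$$
As $|N(O)|\ge k$, it follows that $O$ has exactly $k$ neighbours, that these include $z$ and $z'$, and that $\nu=1$ on the others. Varying $z,z'$, we find that $N(O)=H^*$ and that $\nu=1$ throughout $H^*$. This holds for every $O$, so $H=H^*$ and $|\mathcal C|=k-2$.

Shrink $H$ to one vertex in $G[O\cup H]$. The resulting multigraph has exactly $\sum_h\nu(h)=k$ perfect matchings, and by (21) all its edges are allowed. So (8) gives $k\ge\frac12(k-3)|O|$. Since $|O|$ is odd, $|O|=1$.

Thus $C$ is an independent set of $k-2$ vertices, completely joined to $H$, and $|B|=n-2k+2$. Now (30) gives $\Phi(G)\ge\frac12\theta|B|=f(k,n)$. Equality forces $H$ to be independent and every component of $G[B]$ to be a standard edge. Hence $G\in\mathcal G(k,n)$. ∎

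## 9. Discussion of the hypotheses

The assumption that all edges are allowed cannot be dropped from (25), because of the graphs of Zaks mentioned in Section 1.

Some lower bound on $k$ is needed. We have $f(3,n)=\frac32n-6$, whereas the bricks of Lu and Pan [15] have $\lceil5n/8\rceil$ perfect matchings.

Some lower bound on $n$ is needed as well. Two copies of $K_k$ joined by a perfect matching form a $k$-connected matching covered graph of order $2k$. It has $o(k!)$ perfect matchings [9, Proposition 6], while $f(k,2k)=(1-o(1))\,k!$.

The values of $k_0$ and $n_0(k)$ supplied by our proof are very large, and we have not tried to reduce them. The construction (12) works for all $k\ge3$, and the inequality (13) for all $k\ge5$. We do not know whether (25) holds for every $k\ge4$, or whether $n_0(k)$ can be taken linear in $k$.
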